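# How Large Must an H-tree Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural tree passes messages on the *H-tree* of its input graph, which is obtained by taking tree decompositions recursively until every bag is a clique. The functions it is designed to represent have one term per maximal clique. We ask whether a graph with few maximal cliques has a small H-tree, if every decomposition is chosen optimally. We show that a graph with $n$ vertices and $\mu$ maximal cliques has an H-tree with at most $(n+2)n^{\log_2\mu}$ nodes, whatever its treewidth, and that no bound polynomial in $n$ and $\mu$ is possible. For hereditary classes with polynomially many maximal cliques, we determine the worst case: size $n^{O(\log n/\log\log n)}$ always suffices, and an explicit class requires size $n^{\Omega(\log n/\log\log n)}$. The proof also determines the growth of the theta-number of Bıyıkoğlu and Civan on graphs of bounded induced matching number.

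## I. Introduction

Talak, Hu, Peng, and Carlone [1] introduced neural trees to approximate *$G$-compatible functions*. These are the sums $\sum_C f_C(x_C)$ over the maximal cliques $C$ of a graph $G$. The network stores one vector at each node of an H-tree of $G$, so the size of the H-tree governs the cost of every layer.

The analysis in [1] bounds this size by $O(n(w+1)^{w+1})$, where $w$ is the width of the top decomposition. This is a reason to delete edges from graphs of large treewidth before using the architecture. However, a $G$-compatible function is already described by a factor graph with $n+\mu$ nodes, and $\mu$ can be small when the treewidth is large.

Every maximal clique must appear in the H-tree. We ask how much more is forced by arranging these cliques in a hierarchy of tree decompositions.

**Contribution.** Let $h(G)$ be the least number of nodes in an H-tree of $G$. We first show that $h(G)\le(n+2)n^{\log_2\mu}$ for every graph (Section IV).

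We then prove our main result (Section V). In every hereditary class with polynomially many maximal cliques,
$$h(G)\le n^{O(\log n/\log\log n)},$$
and there is such a class in which the exponent is attained up to a constant factor. The lower bound holds for arbitrary tree decompositions, chosen separately in every bag. Hence no improvement in decomposition algorithms can make H-trees polynomial in the size of the factor graph.

## II. Related Work

**H-trees.** The guarantees in [1], and their application to scene graphs in [2], are stated in terms of treewidth. We know of no earlier comparison between the smallest H-tree and the number of maximal cliques.

**Branching on Cliques.** Conte and Tomita [3] study whether Bron–Kerbosch recursion is efficient relative to its output. Kobayashi and Kurita [4] show that it is not under the standard pivot rule. Our lower bound concerns optimal choices, in a model where one step may use any separator. Bourneuf et al. [5] use separators, among other tools, to cover all cliques by few dense subgraphs. Their pieces need not be cliques.

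For Boolean functions, decision tree size is quasi-polynomial in the combined DNF and CNF size [6], and can be superpolynomial in it [7]. Theorem 4 adapts the halving argument familiar from this literature and from monotone dualization [8]. Decision tree lower bounds do not apply directly to H-trees, since querying one vertex is only a special case of splitting along a separator.

**The Theta-number.** Our intermediate parameter is the theta-number of Bıyıkoğlu and Civan [9], applied to the complement graph. For induced matching number $t$, they bound it by $2\sqrt{tn}$, and by $2\log n$ when $t=1$. We obtain $O_t(\log n/\log\log n)$ for every $t$, and a matching lower bound for $t\ge9$.

The theta-number bounds the regularity of the associated Stanley–Reisner ring. For $t=1$, this regularity is $O(\log n)$ [10] and is unbounded (see [11]). Our deep sets resemble the trimmed graphs of [10]. One step of our proof is a coloring argument of Wagon [12].

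## III. Problem Statement and Preliminaries

**Notation.** Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices. We identify vertex sets with the subgraphs they induce, and count the empty set as a clique. Logarithms have base 2 unless indicated. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$.

We write $u\simeq v$ if $u$ and $v$ are equal or adjacent, and otherwise call $uv$ a *non-edge*. Put
$$K(W)=\{v\in V: v\simeq w\text{ for all }w\in W\}.$$

Let $\mu(U)$ be the number of maximal cliques of $U$, and let $\mu=\mu(V)$. This count is monotone under inclusion, because distinct maximal cliques of a subset cannot lie in a common clique.

**H-trees.** We recall the construction of [1]. The H-tree of a complete graph is a star with one leaf per vertex. For any other graph, choose a tree decomposition whose bags are proper subsets, and make each bag a node. A bag that is a clique receives one leaf per vertex. Any other bag is decomposed recursively, and the bags of its decomposition become its children.

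**Problem.** Bound $h(G)$, the minimum number of nodes over all these choices, in terms of $n$ and $\mu$.

**Classes with Few Cliques.** For $r\ge1$, an *$r$-octahedron* is a set of $2r$ vertices whose non-edges form a perfect matching. Let $\nu(U)$ be the largest $r$ for which $U$ contains one, with $\nu(U)=0$ for cliques. Thus $\nu(G)$ is the induced matching number of the complement of $G$.

An $r$-octahedron has $2^r$ maximal cliques. Conversely, for fixed $t$, a graph with $\nu(G)\le t$ has $O(n^{2t})$ maximal cliques [13], [14]. Therefore a hereditary class, meaning one closed under induced subgraphs, has polynomially many maximal cliques exactly when $\nu$ is bounded on it.

We will often use the following observation.

**(E)** If $O$ is an $r$-octahedron and $x,y\in K(O)$ form a non-edge, then $O\cup\{x,y\}$ is an $(r+1)$-octahedron.

## IV. Split Trees and Deep Sets

We first reduce tree decompositions to binary steps.

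**Definition 1 (Split tree).** A *split* of $U$ is a pair $(U_1,U_2)$ with union $U$ and no edge between $U_1\setminus U_2$ and $U_2\setminus U_1$. A *split tree* of $U$ is a binary tree labeled by vertex sets, in which the root is $U$, the children of each internal node form a split of it, and the leaves are cliques. Let $\ell(U)$ be the least number of leaves in a split tree of $U$.

**Lemma 2.** The following statements hold.

1. If $W\subseteq U$, then $\ell(W)\le\ell(U)$.
2. If $U$ is not a clique, it has disjoint nonempty subsets $A,B$, with no edge between them, such that $\ell(U)=\ell(U\setminus A)+\ell(U\setminus B)$.
3. $\mu\le\ell(V)\le h(G)\le(n+2)\ell(V)$.

*Proof:* See Appendix A.

One way to split a set is to separate a single vertex from its non-neighbors. The next definition describes the obstruction to doing this efficiently.

**Definition 3 (Deep sets).** A set is *$0$-deep* if it contains a non-edge. For $k\ge1$, a set $U$ is *$k$-deep* if it is nonempty and $N(v)\cap U$ contains a $(k-1)$-deep set for every $v\in U$. Let $\theta(U)$ be the least $k$ such that $U$ contains no $k$-deep set, and put $\theta(G)=\theta(V)$.

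By induction, a $k$-deep set is $j$-deep for every $j\le k$. In particular, it is not a clique.

**Theorem 4 (All graphs).** Every graph satisfies
$$h(G)\le(n+2)\,n^{\theta(G)}\qquad\text{and}\qquad\theta(G)\le\log\mu .$$

*Proof:* See Appendix A.

**Remark 5 (Theta-number).** The parameter $\theta(G)$ equals the theta-number [9] of the complement of $G$. Appendix A verifies this.

**Remark 6 (Construction).** To test whether $U$ contains a $k$-deep set, repeatedly delete a vertex whose remaining neighborhood contains no $(k-1)$-deep set. The answer is yes exactly when some vertices survive. This takes at most $n^2$ recursive tests, and it supplies the deletion order used in the proof of Theorem 4. The H-tree in that theorem can therefore be built in time $n^{O(\theta(G)+1)}$.

## V. Size of H-trees for Graphs with Few Cliques

### A. Upper Bound

When $\mu$ is polynomial in $n$, Theorem 4 gives the exponent $O(\log n)$. In a hereditary class, this can always be improved.

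**Theorem 7.** For every fixed $t\ge1$, graphs with $\nu(G)\le t$ satisfy
$$\theta(G)=O_t\!\left(\frac{\log n}{\log\log n}\right).$$

*Proof:* See Appendix B.

### B. Lower Bound

We start with a graph that is very deep but has no large octahedron.

**Definition 8.** For $k\ge4$, the vertices of $\Pi_k$ are the permutations $\pi=\pi_1\cdots\pi_k$ of $\{1,\dots,k\}$. Two permutations $\pi,\sigma$ that first differ in position $j$ are adjacent exactly when
$$\{\pi_j,\pi_k\}\cap\{\sigma_j,\sigma_k\}\ne\emptyset .$$

**Lemma 9.** The graph $\Pi_k$ is $(k-4)$-deep, and $\nu(\Pi_k)\le9$.

*Proof:* See Appendix C.

Depth alone does not give the bound we want, because a separator may remove many vertices from both sides at once. To prevent this, we replace each vertex of $\Pi_k$ by a large clique and add the edges of an expander with no 4-cycle. Expansion forces one side of every split to lose few vertices. The absence of 4-cycles keeps $\nu$ bounded.

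**Theorem 10.** For every $k\ge4$, there is an explicit graph $G_k$ with fewer than $4(k!)^{12}$ vertices such that
$$\nu(G_k)<700\qquad\text{and}\qquad h(G_k)\ge\ell(V(G_k))\ge(k!)^{k-4}.$$

*Proof:* See Appendix D.

Combining these bounds gives the main result.

**Corollary 11.** The following statements hold.

1. For every fixed $t\ge700$, the maximum of $h(G)$ over $n$-vertex graphs with $\nu(G)\le t$ is
$$n^{\Theta(\log n/\log\log n)}.$$
The upper bound holds in every hereditary class with polynomially many maximal cliques.
2. The maximum of $h(G)$ over all graphs with $n+\mu\le N$ lies between $N^{\Omega(\log N/\log\log N)}$ and $N^{O(\log N)}$.
3. For every fixed $t\ge9$, the maximum theta-number of an $n$-vertex graph with induced matching number at most $t$ is $\Theta(\log n/\log\log n)$.

*Proof:* See Appendix E.

**Remark 12 (Scope).** The lower bounds apply to every H-tree, including those built from junction trees. The upper bounds use the freedom, allowed in [1], to choose the decompositions. They control the number of nodes, and the resulting trees need not be shallow.

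**Remark 13 (Clique size).** By induction, a $k$-deep set contains a clique of size $k+1$. Thus $\theta(G)$ is at most the clique number, and superpolynomial H-tree size requires cliques of unbounded size.

## VI. Conclusion

The number of maximal cliques controls the size of the smallest H-tree up to a quasi-polynomial, independently of treewidth. For hereditary classes with polynomially many maximal cliques, the worst-case size is $n^{\Theta(\log n/\log\log n)}$.

Two gaps remain. For unrestricted graphs, the exponents in Corollary 11(2) differ by a factor of $\log\log N$. We have also not determined the least $t$ for which the lower bound in Corollary 11(1) holds.

## Appendix

### A. Proofs for Section IV

*Proof of Lemma 2:* Intersecting every label with $W$ turns a split tree of $U$ into a split tree of $W$. This proves (1).

In an optimal split tree, no internal node is a clique and no child has the same label as its parent. In either case we could otherwise remove leaves. Both subtrees of the root are also optimal. Taking $A=U\setminus U_1$ and $B=U\setminus U_2$ at the root proves (2).

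For (3), a clique in a set lies entirely in one side of any split of that set. Hence every maximal clique labels a leaf, and $\mu\le\ell(V)$.

Next, delete an edge from the tree of a tree decomposition. The unions of the bags on its two sides form a split, and each side inherits a tree decomposition. Repeating this produces a binary tree of splits whose leaves are the bags. Doing so throughout an H-tree gives a split tree whose leaves are its clique bags. Thus $\ell(V)\le h(G)$.

Conversely, an optimal split tree specifies an H-tree in which every decomposition has two bags. This H-tree has at most $2\ell(V)$ bag nodes and $n\ell(V)$ vertex leaves. ∎

*Proof of Theorem 4:* We show by induction on $k$ that $\theta(U)\le k$ implies $\ell(U)\le n^k$. This is clear for cliques, which covers $k=0$.

Let $k\ge1$. No nonempty $W\subseteq U$ is $k$-deep, so each has a vertex $v$ with $\theta(N(v)\cap W)\le k-1$. Adding $v$ to every label of a split tree of $N(v)\cap W$ shows that $\ell(N[v]\cap W)\le n^{k-1}$. Since $(W\setminus\{v\},N[v]\cap W)$ is a split,
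$$\ell(W)\le\ell(W\setminus\{v\})+n^{k-1}.$$
Iterating down to a single vertex gives $\ell(U)\le n^k$. Lemma 2(3) now gives the first inequality.

For the second, we show that a $k$-deep set $U$ has at least $2^{k+1}$ maximal cliques. This is clear for $k=0$. For $k\ge1$, take a non-edge $xy$ in $U$. The number of maximal cliques of $U$ containing $x$ is $\mu(N(x)\cap U)$, which is at least $2^k$ by induction and monotonicity. The same holds for $y$, and no clique contains both. ∎

*Proof of Remark 5:* Call $v$ *universal* in $U$ if $v\in U\cap K(U)$. In our notation, the parameter of [9] is zero on cliques and otherwise satisfies
$$\theta(U)=\min_v\max\{\theta(U\setminus\{v\}),\ 1+\theta(N(v)\cap U)\},$$
where $v$ ranges over the non-universal vertices of $U$. We check this recursion for Definition 3.

The inequality "$\le$" holds because a deep subset either avoids $v$ or contains it. For "$\ge$", let $U'$ be the set of non-universal vertices. Every non-edge of $U$ lies in $U'$. By induction on $j$, intersecting a $j$-deep subset of $U$ with $U'$ therefore leaves it $j$-deep. Since $U'$ is nonempty and not $\theta(U)$-deep, some $v\in U'$ satisfies
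$$\theta(N(v)\cap U)=\theta(N(v)\cap U')\le\theta(U)-1.$$
Also $\theta(U\setminus\{v\})\le\theta(U)$, which gives the inequality. ∎

### B. Proof of Theorem 7

We descend through nested deep sets and show that a nonnegative integer potential keeps decreasing. There are four steps.

1. Unless some neighborhood loses most of the largest octahedra, the current set is a union of few cliques.
2. If two levels of descent preserve both the approximate number and the types of these octahedra, then a small family of deep subsets suffices: every vertex is completely joined to one of them.
3. Such a family always contains a set whose non-edges have a cheaper cover.
4. We bound how often these events can occur.

Fix an integer $C\ge2$, to be chosen at the end, and put
$$L=C^{2t},\qquad s=2t^2,\qquad M=LC^s.$$
Let $o_r(U)$ be the number of $r$-octahedra in $U$. If $U$ is not a clique, call $W\subseteq U$ *heavy in $U$* when $o_r(W)>o_r(U)/C$ for $r=\nu(U)$.

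Let $d(0)=0$ and $d(z)=1+\lfloor\log_C z\rfloor$ for $z\ge1$. Our first potential is
$$\Phi(U)=\sum_{r=1}^t d(o_r(U)).$$
It is monotone under inclusion, and $\Phi(V)\le t+t(t+1)\log_C n$. If $W\subseteq U$ is not heavy in $U$, then $\Phi(W)<\Phi(U)$.

#### 1) Covering by Cliques

**Lemma 14.** Suppose that $U$ is not a clique and that $N(x)\cap U$ is heavy in $U$ for every $x\in U$. Then $U$ is a union of at most $L$ cliques.

*Proof:* By (E), the neighborhoods of two non-adjacent vertices of $U$ share no $\nu(U)$-octahedron of $U$. Hence every independent set in $U$ has fewer than $C$ vertices.

We now use Wagon's argument [12] to show that any $W\subseteq U$ with $\nu(W)\le j$ is a union of at most $C^{2j}$ cliques. The case $j=0$ is immediate. For $j\ge1$, let $I$ be a maximum independent set of $W$. For distinct $a,b\in I$, (E) gives $\nu(W\cap K(\{a,b\}))\le j-1$.

Each vertex $v\in W$ outside these sets satisfies $v\simeq a$ for exactly one $a\in I$. The vertices with a given $a$ form a clique, since a non-edge among them could replace $a$ and enlarge $I$. The total number of cliques is at most $\binom C2C^{2j-2}+C\le C^{2j}$. ∎

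For the next two steps, fix a set $U^*$ partitioned into at most $L$ cliques, which we call *parts*.

#### 2) Few Deep Subsets Suffice

The *type* of an $r$-octahedron in $U^*$ consists of $r$ and the set of parts it meets. For $U\subseteq U^*$, let $\Psi(U)$ be the number of types occurring in $U$. This potential is monotone, and $\Psi(U^*)\le tL^{2t}$.

**Lemma 15.** Let $U\subseteq U^*$ be a non-clique. Suppose we are given nonempty sets
$$U_x\subseteq N(x)\cap U\quad(x\in U),\qquad U_{xy}\subseteq N(y)\cap U_x\quad(y\in U_x).$$
If every $U_{xy}$ is heavy in $U$ and satisfies $\Psi(U_{xy})=\Psi(U)$, then $U$ is covered by at most $M$ of the sets $K(U_x)$.

*Proof:* Put $r=\nu(U)$. Let $Q_x$ be the intersection of $U$ with the part containing $x$, and let
$$P_x=Q_x\cap K(U_x).$$
Since $x\in P_x$, it suffices to show that there are at most $M$ distinct sets $P_x$.

If $y\in U_x$ and $O$ is an $r$-octahedron in $U_{xy}$, then
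$$U\cap K(U_x)\ \subseteq\ U\cap K(O)\ \subseteq\ N[y].\tag{1}$$
The first inclusion holds because $O\subseteq U_x$. For the second, $U\cap K(O)$ contains $y$ and is a clique by (E).

We first show that at most $s$ vertices determine $P_x$. Fix a type of $r$-octahedron that occurs in $U$. By the hypothesis on $\Psi$, each $U_{xy}$ contains an octahedron $O_y$ of this type. Their union $W=\bigcup_{y\in U_x}O_y$ lies in $U_x$ and meets at most $2t$ parts. By (1), $P_x=Q_x\cap K(W)$.

Choose an inclusion-minimal $Y\subseteq W$ with $P_x=Q_x\cap K(Y)$. For each $y\in Y$, minimality gives a vertex $z_y\in Q_x$ such that $z_y\not\simeq y$ and $z_y\simeq y'$ for all other $y'\in Y$. As $y$ ranges over the vertices of $Y$ in one part, the pairs $\{y,z_y\}$ form an octahedron. So $Y$ has at most $t$ vertices in each part, and $|Y|\le 2t^2=s$.

List the vertices of $Y$ as $y_1,\dots,y_s$, padding with arbitrary vertices of $U_x$ and allowing repeats. Then $P_x=Q_x\cap\bigcap_iN[y_i]$. Let $\mathcal T_x$ be the family of tuples $(O_1,\dots,O_s)$ in which each $O_i$ is an $r$-octahedron in $U_{xy_i}$. By (1), every such tuple satisfies
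$$P_x=Q_x\cap K(O_1)\cap\dots\cap K(O_s).$$
Thus $\mathcal T_x$ and $\mathcal T_{x'}$ are disjoint whenever $Q_x=Q_{x'}$ and $P_x\ne P_{x'}$.

By heaviness, $|\mathcal T_x|>C^{-s}o_r(U)^s$, while there are only $o_r(U)^s$ tuples in all. Each part therefore gives at most $C^s$ distinct sets $P_x$. ∎

#### 3) Simplifying the Non-edges

A *pair cover* of $U$ is a family of pairs $(A,B)$ of cliques in $U$ such that every non-edge of $U$ runs between $A$ and $B$ for some pair. Its weight is
$$\sum_{(A,B)}(M+1)^{\nu(A\cup B)}.$$
Let $\Lambda(U)$ be the minimum weight of a pair cover. Intersecting a cover with a subset shows that $\Lambda$ is monotone. Using all pairs of parts gives $\Lambda(U^*)\le L^2(M+1)^t$.

**Lemma 16.** Suppose that $U$ is not a clique, that $U_1,\dots,U_p\subseteq U$ with $p\le M$, and that $U\subseteq\bigcup_jK(U_j)$. Then $\Lambda(U_i)<\Lambda(U)$ for some $i$.

*Proof:* In a minimum-weight pair cover of $U$, choose a pair $(A,B)$ with $r=\nu(A\cup B)\ge1$. Put
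$$A_{ij}=A\cap U_i\cap K(U_j),\qquad B_i=B\cap U_i.$$

Suppose that some $i$ satisfies $\nu(A_{ij}\cup B_i)<r$ for all $j$. Replace $(A,B)$ by the $p$ pairs $(A_{ij},B_i)$, and intersect all other pairs with $U_i$. The result is a pair cover of $U_i$. Its weight is smaller, because $M(M+1)^{r-1}<(M+1)^r$.

It remains to show that such an $i$ exists. Otherwise, for each $i$ there are an index $j(i)$ and an $r$-octahedron $X_i\cup Y_i$ with
$$X_i\subseteq A_{i,j(i)},\qquad Y_i\subseteq B_i.$$
Its non-edges match $X_i$ to $Y_i$, since both sets are cliques. Define $D_i=B\setminus K(X_i)$. Choose $i$ with $|D_i|$ maximum, and put $j=j(i)$.

The nonempty set $Y_j$ lies in $D_j$. It is disjoint from $D_i$, because $X_i\subseteq K(U_j)$. Since $|D_i|\ge|D_j|$, there is therefore a vertex $y\in D_i\setminus D_j$. Choose $x\in X_i$ with $x\not\simeq y$.

Now $x\in K(U_j)\subseteq K(X_j\cup Y_j)$. Also $y\in K(X_j)$ because $y\notin D_j$, and $y\in K(Y_j)$ because $B$ is a clique. By (E), $A\cup B$ contains an $(r+1)$-octahedron, a contradiction. ∎

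#### 4) Descent

Put $F_0=\Phi(V)+tL^{2t}+L^2(M+1)^t$. Suppose that $V$ contains a $k$-deep set with $k=\Phi(V)+2F_0+2$.

Start from this set. While the current $j$-deep set $U$ has a vertex $x$ for which $N(x)\cap U$ is not heavy, move to a $(j-1)$-deep subset of that neighborhood. Each move lowers $\Phi$, so there are at most $\Phi(V)$ moves. We end at a $(2F_0+2)$-deep set $U^*$ to which Lemma 14 applies.

Partition $U^*$ into at most $L$ cliques, and let $F=\Phi+\Psi+\Lambda$ on its subsets. Then $F(U^*)\le F_0$.

We claim that every $j$-deep set $U\subseteq U^*$ with $j\ge2$ contains a $(j-2)$-deep set with smaller $F$. Choose $(j-1)$-deep sets $U_x\subseteq N(x)\cap U$ and $(j-2)$-deep sets $U_{xy}\subseteq N(y)\cap U_x$. All three potentials are monotone, so the claim holds if some $U_{xy}$ has smaller $\Phi$ or smaller $\Psi$ than $U$. Otherwise Lemma 15 applies, and Lemma 16 gives a set $U_x$ with smaller $\Lambda$. This set is also $(j-2)$-deep, which proves the claim.

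Applying the claim $F_0+1$ times makes $F$ negative, which is impossible. Hence
$$\theta(G)\le\Phi(V)+2F_0+2=O\!\left(t^2\log_Cn+tC^{9t^3}\right).$$
For large $n$, take $C=\lfloor(\log n)^{1/(10t^3)}\rfloor$. The first term is $O_t(\log n/\log\log n)$, and the second is $O_t((\log n)^{9/10})$. This proves Theorem 7. ∎

### C. Proof of Lemma 9

Call $\pi_k$ the *color* of $\pi$. Vertices of the same color form a clique.

**Depth.** For a word $w$ of distinct letters, let $W_w$ be the set of permutations beginning with $w$. We show by induction on $j$ that $W_w$ is $j$-deep when $|w|=k-4-j$.

If $j=0$ and the unused letters are $a,b,c,d$, then $wacdb$ and $wcabd$ form a non-edge. If $j\ge1$ and $\pi\in W_w$ has color $c$, then $\pi_{|w|+1}\ne c$. Thus $\pi$ is adjacent to every member of $W_{wc}$, which is $(j-1)$-deep. Taking $w$ empty proves the first assertion.

**Two Colors.** We next show that an octahedron using only two colors $c,d$ has at most two pairs. For $\pi$ of color $c$, let $\hat\pi$ be its prefix strictly before the letter $d$. For $\sigma$ of color $d$, let $\hat\sigma$ be its prefix strictly before $c$. Neither word contains $c$ or $d$.

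The vertices $\pi,\sigma$ are adjacent exactly when $\hat\pi,\hat\sigma$ are *comparable*, meaning that one is a prefix of the other. Indeed, if $\hat\pi$ is a prefix of $\hat\sigma$, the permutations first differ where $\pi$ has the letter $d$, so they are adjacent. The reverse case is symmetric. If the words are incomparable, the first difference involves neither $c$ nor $d$, so the vertices are non-adjacent.

Three pairs would give words $\alpha_i,\beta_i$, for $i=1,2,3$, with $\alpha_i$ comparable to $\beta_j$ exactly when $i\ne j$. By symmetry, let $\alpha_1$ be a longest one. Then $\beta_2$ and $\beta_3$ are prefixes of $\alpha_1$, so we may assume that $\beta_2$ is a prefix of $\beta_3$. Since $\alpha_2$ is comparable to $\beta_3$, it is comparable to $\beta_2$, a contradiction.

**The General Case.** Let $O$ be an octahedron, and let $j<k$ be the first position at which its vertices do not all agree. Call $\pi_j$ the *branch* of $\pi\in O$, and put $e(\pi)=\{\pi_j,\pi_k\}$. Adjacent vertices of $O$ have intersecting sets $e(\cdot)$. For vertices in different branches, the converse also holds.

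Call a non-edge of $O$ *internal* if its ends have the same branch, and *crossing* otherwise.

A crossing non-edge gives two disjoint 2-sets. Each set given by any other crossing non-edge must meet both of them. Hence the crossing non-edges give distinct perfect matchings of one 4-element set, and there are at most three of them.

Now consider an internal non-edge in branch $b$, whose ends have colors $c\ne d$. If $\sigma\in O$ has neither branch $b$ nor color $b$, then $e(\sigma)$ avoids $b$ and meets both $\{b,c\}$ and $\{b,d\}$. Therefore
$$e(\sigma)=\{c,d\}.\tag{2}$$

Such a $\sigma$ exists. Take any vertex of $O$ outside branch $b$. If its color is not $b$, use it. Otherwise it is adjacent to all other vertices of $O$ with branch $b$ or color $b$, so we can use its non-neighbor in $O$.

By (2), all internal non-edges in branch $b$ use the same two colors, so there are at most two of them. If another branch $b'$ has an internal non-edge, one of its ends has color different from $b$. Then (2) gives $b'\in\{c,d\}$. Thus at most three branches have internal non-edges.

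In total, $O$ has at most $3+3\cdot2=9$ non-edges. ∎

### D. Proof of Theorem 10

Put $m=k!$. Choose a power of two $q$ with $m^6\le q<2m^6$, and let $a=q^{3/2}$ and $V=\mathbb F_q^2$. Then $|V|<4m^{12}$.

#### 1) Construction

Let $R$ be the graph on $V$ that joins distinct points $(x,y),(x',y')$ when $y+y'=xx'$. This is an affine version of the classical polarity graph [15]. We use two standard properties.

- **(R1)** $R$ has no 4-cycle as a subgraph.
- **(R2)** If $A,B$ are disjoint and no edge of $R$ joins them, then $\min(|A|,|B|)\le a$.

To verify them, let $\mathbf R$ be the symmetric 0/1 matrix of the relation, including its diagonal. Each row has $q$ ones. Two distinct rows share exactly one of these if their first coordinates differ, and none otherwise. This proves (R1).

It also shows that $\mathbf R^2=qI+J-D$, where $J$ is the all-ones matrix and $D$ is block diagonal with all-ones blocks. Since $D$ is positive semidefinite, $\mathbf R$ has norm at most $\sqrt q$ on vectors orthogonal to the constants. For $A,B$ as in (R2),
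$$0=\mathbf 1_A^{\mathsf T}\mathbf R\mathbf 1_B\ge\frac{|A||B|}{q}-\sqrt{q|A||B|}.$$
Hence $|A||B|\le q^3$, proving (R2).

Partition $V$ as evenly as possible into $m$ *fibers* $V_\pi$, indexed by the vertices of $\Pi_k$. Each has at least $q^2/m-1\ge am^2-1$ vertices. In $G_k$, join distinct vertices $u\in V_\pi$ and $v\in V_\sigma$ if $\pi\simeq\sigma$ in $\Pi_k$ or $uv$ is an edge of $R$.

#### 2) Octahedra

Suppose that $G_k$ contains a $700$-octahedron. Form an auxiliary graph on its $700$ non-edges, joining two of them when an edge of $R$ runs between them.

An independent set of size ten in this graph would project to ten non-edges of $\Pi_k$, with $\pi\simeq\sigma$ whenever $\pi$ and $\sigma$ come from different pairs. By repeated use of (E), these would form a $10$-octahedron, contrary to Lemma 9.

By Turán's theorem, the auxiliary graph therefore has at least
$$\frac{700\,(700-9)}{18}>26800$$
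edges. So $R$ has at least this many edges on the $1400$ vertices of the octahedron.

However, a graph on $p$ vertices with no 4-cycle has at most $\frac p4(1+\sqrt{4p-3})$ edges [16]. For $p=1400$, this is less than $26600$. This contradiction proves $\nu(G_k)<700$.

#### 3) Counting Leaves

**Lemma 17.** Let $W$ be a $j$-deep set in $\Pi_k$. If $U\subseteq V$ contains at least $jma+2$ vertices of $V_\pi$ for every $\pi\in W$, then $\ell(U)\ge m^j$ in $G_k$.

*Proof:* The case $j=0$ is immediate, so let $j\ge1$. By Lemma 2(1), we may assume that $U\subseteq\bigcup_{\pi\in W}V_\pi$.

Starting from $U_0=U$, we construct nested sets $U_0\supseteq\dots\supseteq U_m$ such that
$$|U_i\setminus U_{i+1}|\le a,\qquad \ell(U_i)\ge\ell(U_{i+1})+m^{j-1}.\tag{3}$$

Suppose that $U_i$ has been constructed and $i<m$. It retains at least $(j-1)ma+2$ vertices in each fiber over $W$. The set $W$ contains a non-edge. By (R1), two vertices from each of the corresponding fibers cannot form a clique. Thus $U_i$ is not a clique.

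Apply Lemma 2(2) to $U_i$, obtaining $A$ and $B$. By (R2), we may assume that $|A|\le a$. Set $U_{i+1}=U_i\setminus A$.

Choose $v\in A$, say $v\in V_\pi$, and a $(j-1)$-deep set $W'\subseteq N(\pi)\cap W$. Every vertex in a fiber over $W'$ is adjacent to $v$, so none belongs to $B$. Hence $U_i\setminus B$ retains at least $(j-1)ma+2$ vertices in each of these fibers. By induction, $\ell(U_i\setminus B)\ge m^{j-1}$, which gives (3).

Summing (3) over $i$ proves the lemma. ∎

Since $m\ge k$, we have $(k-4)ma+2\le am^2-1$. By Lemma 9, we can apply Lemma 17 with $W=V(\Pi_k)$, $U=V$, and $j=k-4$. Together with Lemma 2(3), this proves Theorem 10. ∎

### E. Proof of Corollary 11

The upper bounds follow from Theorems 4 and 7, using Remark 5 for (3).

For the lower bound in (1), take the largest $k$ with $4(k!)^{12}\le n$, and add isolated vertices to $G_k$ until it has $n$ vertices. This does not decrease $\ell$. It also preserves $\nu<700$, since an isolated vertex lies in no $r$-octahedron with $r\ge2$. By Stirling's formula,
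$$\log k!\sim\frac{\log n}{12},\qquad k\sim\frac{\log n}{12\log\log n}.$$
The resulting graph $G$ therefore satisfies
$$h(G)\ge(k!)^{k-4}=n^{(1/144+o(1))\log n/\log\log n}.$$

These graphs have $O(n^{1400})$ maximal cliques. Taking $n=\lfloor N^{1/1401}\rfloor$ gives the lower bound in (2).

For (3), take the largest $k$ with $k!\le n$, pad $\Pi_k$ with isolated vertices, and take the complement. By Lemma 9 and Remark 5, its induced matching number is at most nine and its theta-number is at least $k-3\sim\log n/\log\log n$. ∎
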